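\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\Large\sc Consistency of empirical risk minimization for the mean absolute percentage error, by a single induction}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

{\bf Résumé.} Cette note donne une preuve courte et autonome du théorème de consistance de de Myttenaere, Le Grand et Rossi pour la MAPE. Une seule récurrence sur la taille de l'échantillon remplace la symétrisation, l'inégalité de Hoeffding et les nombres de recouvrement.
\smallskip

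{\bf Mots-clés.} MAPE, risque empirique, ensembles pulvérisés
\bigskip

{\bf Abstract.} De Myttenaere, Le Grand and Rossi proved that empirical risk minimization is strongly consistent for the Mean Absolute Percentage Error (MAPE). This note gives a short, self-contained proof of their theorem. The induction that proves the Sauer--Shelah lemma turns out to bound the deviations of the empirical risk directly. No symmetrization, Hoeffding inequality or covering number is needed, and the resulting deviation bound is smaller than the original one.

\section{Introduction}

Let $Z=(X,Y)$ be a random pair in $\mathcal X\times\R$, where $\mathcal X$ is any measurable space, and let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent copies of $Z$. As in the theorem of \cite{MLR}, we assume that $|Y|\ge\lambda$ almost surely, for some $\lambda>0$. Predicting $p$ when the response is $y$ costs
\[
l(p,y)=\frac{|p-y|}{|y|}.
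\]
A model is a measurable function $g:\mathcal X\to\R$. Its risk and its empirical risk are
\[
L(g)=\E\, l(g(X),Y),\qquad \widehat L_n(g)=\frac1n\sum_{i=1}^n l(g(X_i),Y_i).
\]
The infimum of $L$ over all models is denoted by $L^*$; it is at most $L(0)=1$. Our aim is to show from first principles that minimizing $\widehat L_n$ over slowly growing classes brings the risk down to $L^*$.

\section{Practical formulation}

Given a class of models $G_n$, let $\widehat g_n$ minimize $\widehat L_n$ over $G_n$. (Minimizing up to an error that tends to $0$ works equally well.) It is observed in \cite{MLR} that this is a median regression with weights $1/|Y_i|$.

The same weights determine the norm in which models should be approximated. Put $c=\E(1/|Y|)\in(0,1/\lambda]$, and define a probability measure on $\mathcal X$ by $\nu(A)=c^{-1}\E(\I_{X\in A}/|Y|)$. If $L(f)<\infty$, the triangle inequality gives, for every model $g$,
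\begin{equation}\label{eq:weights}
c\|f\|_{L^1(\nu)}\le L(f)+1,\qquad L(g)\le L(f)+c\|g-f\|_{L^1(\nu)}.
\end{equation}

\section{Theoretical considerations}

A class $F$ of real functions \emph{shatters} a finite family of pairs $(z_i,t_i)_{i\in I}$ if every vector of $\{0,1\}^I$ equals $(\I_{t_i\le h(z_i)})_{i\in I}$ for some $h\in F$. The largest size of a shattered family is the \emph{VC-dimension} of (the subgraphs of) $F$. We write $v_n$ for the VC-dimension of the losses $(x,y)\mapsto l(g(x),y)$, $g\in G_n$. In the notation of \cite{MLR}, this is $VC_{dim}(H^+(G_n,l_{MAPE}))$.

\begin{theorem}[\cite{MLR}; see also {\cite[Theorem 2]{MGLR}}]\label{thm}
Suppose that $|Y|\ge\lambda>0$ almost surely. Let $G_1\subset G_2\subset\cdots$ be classes of models whose union is dense in $L^1(\mu)$ for every probability measure $\mu$ on $\mathcal X$. Suppose that $|g|\le B_{G_n}<\infty$ for all $g\in G_n$, that $v_n<\infty$, and that
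\begin{equation}\label{eq:growth}
\frac{v_nB_{G_n}^2\log B_{G_n}}{n}\longrightarrow0 .
\end{equation}
Then, almost surely,
\[
\Delta_n:=\sup_{g\in G_n}\bigl|\widehat L_n(g)-L(g)\bigr|\longrightarrow0
\qquad\text{and}\qquad L(\widehat g_n)\longrightarrow L^*.
\]
\end{theorem}

The nesting of the classes is tacit in \cite{MLR} and explicit in \cite{MGLR}; it rules out choices such as $G_n=\{0\}$ for all odd $n$. Measurability is not discussed in \cite{MLR}. We use the customary convention that $G_n$ has a countable subset such that every member of $G_n$ is the pointwise limit of a sequence from that subset. The final remark shows how to do without it.

The original proof quotes Theorems 9.1 and 9.4 of \cite{GKKW}, namely Pollard's deviation inequality \cite{Pollard} and Haussler's bound on covering numbers \cite{Haussler}. The shortest earlier route that we know avoids covering numbers by passing to level sets of the loss (\cite{Vapnik}, see also \cite{Baraud}) and applying the Vapnik--Chervonenkis inequality \cite{VC}. Written out, it needs a ghost sample, random exchanges between the two samples, a Hoeffding-type inequality, a union bound over traces, and the Sauer--Shelah lemma. Among the variants that avoid symmetrization, Catoni's \cite{Catoni} still uses a shadow sample, and the one presented by Csikós and Mustafa \cite{CM} applies Chernoff's bound and the Sauer--Shelah lemma along a chain of subsamples.

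Of these ingredients we keep only the induction behind the Sauer--Shelah lemma, in Pajor's form, which counts shattered sets \cite{Pajor,ARS}. Two smaller devices are also borrowed: uniform random thresholds \cite{Pollard,Haussler}, and products of factors $1+x$ estimated through $\log(1+x)\ge x-x^2$ \cite{CMS}. The step that we have not found elsewhere is inequality (a) below, which lets the induction act on these products.

We first bound the largest product by the number of shattered sets. Markov's inequality turns this into a deviation bound in terms of the VC-dimension, and the Borel--Cantelli lemma then gives the theorem.

\subsection{Shattered sets}

In this subsection and the next, $Z_1,Z_2,\dots$ are independent with an arbitrary common law $P$, and $F$ is a finite class of measurable functions with values in $[0,1]$. We write $Ph=\int h\,dP$ and $P_nh=\frac1n\sum_{i\le n}h(Z_i)$. A maximum over the empty set is $0$.

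Let $T_1,T_2,\dots$ be uniform on $[0,1]$, independent of each other and of the $Z_i$. Let $S_n(F)$ be the number of sets $I\subset\{1,\dots,n\}$ such that $F$ shatters $(Z_i,T_i)_{i\in I}$. The empty set is counted exactly when $F\neq\emptyset$.

\begin{lemma}\label{lem}
Let $|\theta|\le\frac12$ and $M_n(h)=\prod_{i=1}^n\bigl(1+\theta(h(Z_i)-Ph)\bigr)$. Then
\[
\E\max_{F}M_n\le \E\,S_n(F).
\]
\end{lemma}

\begin{proof}
We use induction on $n$, for all $F$ at once. Both sides vanish if $F$ is empty; otherwise both equal $1$ for $n=0$. For $n\ge1$, split $F\ne\emptyset$ into $F_1=\{h\in F:T_n\le h(Z_n)\}$ and $F_0=F\setminus F_1$. We claim that
\begin{align*}
\E\max_F M_n
&\le \E\Bigl[\max_{F_0}M_{n-1}+\max_{F_1}M_{n-1}\Bigr]\tag{a}\\
&\le \E\bigl[S_{n-1}(F_0)+S_{n-1}(F_1)\bigr]\tag{b}\\
&\le \E\,S_n(F).\tag{c}
\end{align*}
Inequality (b) is the induction hypothesis, applied conditionally on $(Z_n,T_n)$. Inequality (c) holds because a set $I\subset\{1,\dots,n-1\}$ shattered by $F_0$ or $F_1$ is shattered by $F$, and if it is shattered by both, then $F$ also shatters $I\cup\{n\}$.

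For (a), condition on $Z_1,\dots,Z_{n-1}$. Then $w=M_{n-1}$ is a fixed positive function on $F$; let $f$ maximize it. Put
\[
m(z,t)=\max\bigl\{w(h):h\in F,\ \I_{t\le h(z)}\ne\I_{t\le f(z)}\bigr\},
\qquad r(z)=\int_0^1m(z,t)\,dt .
\]
One of $F_0,F_1$ contains $f$, so the bracket in (a) equals $w(f)+m(Z_n,T_n)$. Its mean is $w(f)+Pr$.

For any $h\in F$, we have $m(z,t)\ge w(h)$ whenever $t$ lies strictly between $h(z)$ and $f(z)$. Integrating in $t$, and then in $z$, gives
\[
w(h)\,|h(z)-f(z)|\le r(z),\qquad w(h)\,|Ph-Pf|\le Pr .
\]
This bounds the cost of replacing $h$ by $f$ in the last factor of $M_n(h)$. That factor is positive and $w(h)\le w(f)$, so
\begin{align*}
M_n(h)&=w(h)\bigl(1+\theta(h(Z_n)-Ph)\bigr)\\
&\le w(f)\bigl(1+\theta(f(Z_n)-Pf)\bigr)+\tfrac12\bigl(r(Z_n)+Pr\bigr).
\end{align*}
The last line does not depend on $h$, and its mean is also $w(f)+Pr$. This proves (a).
\end{proof}

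\subsection{VC-dimension}

\begin{corollary}\label{cor}
If $F$ has VC-dimension at most $v$ and $0<\theta\le\frac12$, then
\[
\PP\Bigl\{\max_{h\in F}|P_nh-Ph|>3\theta\Bigr\}\le 2\,\theta^{-2v}e^{-n\theta^2}.
\]
\end{corollary}

\begin{proof}
Shattered sets have at most $v$ elements, so
\[
S_n(F)\le\sum_{k\le v}\binom nk\le\theta^{-2v}(1+\theta^2)^n\le\theta^{-2v}e^{n\theta^2}.
\]
Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, any $h$ with $P_nh-Ph>3\theta$ has $M_n(h)>e^{2n\theta^2}$. By Lemma \ref{lem} and Markov's inequality, such an $h$ exists with probability at most $\theta^{-2v}e^{-n\theta^2}$. Using $-\theta$ in the lemma handles the deviations of the other sign.
\end{proof}

\subsection{Consistency}

\begin{proof}[Proof of Theorem \ref{thm}]
Put $B_n=1+B_{G_n}/\lambda$. On $\{|y|\ge\lambda\}$, the functions $l(g(x),y)/B_n$, $g\in G_n$, take values in $[0,1]$ and have VC-dimension at most $v_n$. The bound of Corollary \ref{cor} does not involve the size of $F$. It therefore extends to countable classes by taking increasing unions, and adding pointwise limits does not change the supremum, by dominated convergence. For $0<\epsilon\le B_n$ and $\theta_n=\epsilon/(3B_n)$, we obtain
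\begin{equation}\label{eq:tail}
\PP\{\Delta_n>\epsilon\}\le 2e^{b_n-a_n},
\qquad a_n=n\theta_n^2,\quad b_n=2v_n\log(1/\theta_n).
\end{equation}

Fix $\epsilon\in(0,1]$. Density for a Dirac mass at $x$ shows that the values $g(x)$, $g\in\bigcup_k G_k$, are dense in $\R$. Hence $B_{G_n}\to\infty$, and $v_n\ge1$ for large $n$ because two models have different losses at $(x,\lambda)$. Thus $b_n\to\infty$, while \eqref{eq:growth} says that $b_n=o(a_n)$. It follows that $a_n\to\infty$ and that, for large $n$,
\[
\log n=\log a_n+2\log(1/\theta_n)\le\log a_n+b_n=o(a_n).
\]
The bound in \eqref{eq:tail} is therefore eventually below $n^{-2}$. By the Borel--Cantelli lemma, $\Delta_n\to0$ almost surely.

For $g\in G_k$ and $n\ge k$,
\begin{equation}\label{eq:erm}
L^*\le L(\widehat g_n)\le\widehat L_n(\widehat g_n)+\Delta_n\le\widehat L_n(g)+\Delta_n\le L(g)+2\Delta_n .
\end{equation}
By \eqref{eq:weights} and density in $L^1(\nu)$, the infimum of $L$ over $\bigcup_kG_k$ is $L^*$. Hence $L(\widehat g_n)\to L^*$ on the event $\{\Delta_n\to0\}$.
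\end{proof}

The proof is complete, and we end with two remarks.

\paragraph{The finite-sample bound.} A probability is at most its square root, so \eqref{eq:tail} gives, for $0<\epsilon\le B_n$,
\[
\PP\{\Delta_n>\epsilon\}\le\sqrt2\,\Bigl(\frac{3B_n}{\epsilon}\Bigr)^{v_n}e^{-n\epsilon^2/(18B_n^2)}.
\]
Each of the three factors is at most its counterpart in the bound of \cite{MLR},
\[
K(n,\epsilon)=24\Bigl(\frac{16eB_n}{\epsilon}\log\frac{24eB_n}{\epsilon}\Bigr)^{v_n}e^{-n\epsilon^2/(128B_n^2)}.
\]

\paragraph{Measurability.} Consistency holds without the countability convention, provided that $\widehat g_n(x)$ is jointly measurable in the sample and $x$. To see this, let $F$ be any class of $[0,1]$-valued functions of VC-dimension at most $v$. Let $h_D\in F$ be chosen from $D=(Z_1,\dots,Z_n)$ in a jointly measurable way. Given $Z_1,\dots,Z_N$, with $N\ge n$, draw $n$ indices uniformly with replacement. The rule selects only finitely many functions from such resamples, so Corollary \ref{cor} applies to them, with $P_N$ as the underlying law. The indices are distinct with a probability $\pi_N$ that tends to $1$. Conditionally on that event, the resample and $P_N$ have the joint law of $D$ and $P_N$. Hence
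\[
\pi_N\,\PP\{|P_nh_D-P_Nh_D|>3\theta\}\le2\,\theta^{-2v}e^{-n\theta^2}.
\]
As $N\to\infty$, the strong law of large numbers, applied conditionally on $D$, gives $P_Nh_D\to Ph_D$. By Fatou's lemma, the same bound holds for $\PP\{|P_nh_D-Ph_D|>3\theta\}$. So \eqref{eq:tail} holds for the deviations at $\widehat g_n$ and at any fixed $g\in G_n$, which are the only ones used in \eqref{eq:erm}. It also holds for $\Delta_n$ itself whenever near-maximizers of the deviation can be selected measurably.

\begin{thebibliography}{99}

\bibitem{ARS}
R.~P. Anstee, L.~Rónyai, and A.~Sali.
\newblock Shattering news.
\newblock {\em Graphs and Combinatorics}, 18:59--73, 2002.

\bibitem{Baraud}
Y.~Baraud.
\newblock Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class.
\newblock arXiv:1411.5571, 2014.

\bibitem{Catoni}
O.~Catoni.
\newblock Improved Vapnik Cervonenkis bounds.
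\newblock arXiv:math/0410280, 2004.

\bibitem{CMS}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz.
\newblock Improved second-order bounds for prediction with expert advice.
\newblock {\em Machine Learning}, 66:321--352, 2007.

\bibitem{CM}
M.~Csikós and N.~H. Mustafa.
\newblock Optimal approximations made easy.
\newblock arXiv:2008.08970, 2020.

\bibitem{MGLR}
A.~de~Myttenaere, B.~Golden, B.~Le~Grand, and F.~Rossi.
\newblock Mean absolute percentage error for regression models.
\newblock {\em Neurocomputing}, 192:38--48, 2016. arXiv:1605.02541.

\bibitem{MLR}
A.~de~Myttenaere, B.~Le~Grand, and F.~Rossi.
\newblock Consistance de la minimisation du risque empirique pour l'optimisation de l'erreur relative moyenne.
\newblock arXiv:1509.02357, 2015.

\bibitem{GKKW}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk.
\newblock {\em A Distribution-Free Theory of Nonparametric Regression}.
\newblock Springer, New York, 2002.

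\bibitem{Haussler}
D.~Haussler.
\newblock Decision theoretic generalizations of the PAC model for neural net and other learning applications.
\newblock {\em Information and Computation}, 100:78--150, 1992.

\bibitem{Pajor}
A.~Pajor.
\newblock {\em Sous-espaces $\ell_1^n$ des espaces de Banach}.
\newblock Hermann, Paris, 1985.

\bibitem{Pollard}
D.~Pollard.
\newblock {\em Convergence of Stochastic Processes}.
\newblock Springer, New York, 1984.

\bibitem{Vapnik}
V.~N. Vapnik.
\newblock {\em Statistical Learning Theory}.
\newblock Wiley, New York, 1998.

\bibitem{VC}
V.~N. Vapnik and A.~Ya. Chervonenkis.
\newblock On the uniform convergence of relative frequencies of events to their probabilities.
\newblock {\em Theory of Probability and its Applications}, 16:264--280, 1971.

\end{thebibliography}

\end{document}
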